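# Radial Tail Repair Beyond Pareto Tails: Gaussian Generators and Optimal Adaptive Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial tail repair corrects a frozen generative model by matching the quantiles of its radius to those of heavy-tailed data. Cherkaoui, Halconruy and Ocello (2026) proved consistency of the estimated correction when both radii are nearly Pareto and the threshold is deterministic. We remove both restrictions.

Our first result covers Gaussian-driven diffusion and flow samplers built from ReLU or pre-normalized networks. Their tails are never Pareto, and every power-law correction fails on them. We prove that their log survival function is holomorphic in a sector. This yields a correction, fitted on $n$ samples, whose error is polynomially small at every tail probability $n^{-A}$.

Our second result covers heavy-tailed generators and requires only the correction map, rather than each tail, to be close to a power. A data-driven estimator then attains the minimax rate at every radius in the tail, up to an iterated logarithm that is unavoidable beyond the sample range. When the map is an exact power, the rate is nearly parametric.

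## 1 Introduction

A simulator of floods, wildfires or financial losses is most useful for events that are too rare to appear in the data. Diffusion and flow models are least reliable on these events, because they start from Gaussian noise and tend to produce tails that are too light.

Cherkaoui, Halconruy and Ocello (2026), hereafter CHO, address this after training. Let $P$ be the data law, $Q$ the generated law, and $S_P,S_Q$ the survival functions of their radii. A generated extreme of radius $r$ keeps its direction and is moved to an estimate of the radius
$$T_R(r)=S_P^{-1}(S_Q(r)).$$
The error of an estimate $\widehat T_R$ is $\Delta(r)=\log\widehat T_R(r)-\log T_R(r)$.

The main theorem of CHO assumes the following for both $D=P$ and $D=Q$.

**(H)** $S_D$ is continuous and $S_D(r)=c_Dr^{-\alpha_D}\big(1+O(r^{-\rho_D})\big)$, with $c_D,\alpha_D,\rho_D>0$.

Their estimator uses the exceedance frequencies $\widehat\pi_D$ and the Hill estimates $\widehat\gamma_D$ of $\gamma_D=1/\alpha_D$ above a common threshold $u$:
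$$\widehat T_R(r)=u\,(\widehat\pi_P/\widehat\pi_Q)^{\widehat\gamma_P}(r/u)^{\widehat\gamma_P/\widehat\gamma_Q}.\tag{1}$$
Let $n_P,n_Q$ be the sample sizes. For deterministic $u\to\infty$ with $m_D=n_DS_D(u)\to\infty$, they prove
$$\sup_{u\le r\le r_n}|\Delta(r)|=O_P\Big(\big(m_P^{-1/2}+m_Q^{-1/2}+u^{-\rho}\big)(1+\log r_n)\Big)+O(u^{-\rho_\star}),\tag{2}$$
where $\rho=\min(\rho_P,\rho_Q)$ and $\rho_\star=\min\{\rho_Q,\rho_P\min(1,\alpha_Q/\alpha_P)\}$.

This theorem has three limitations. It assumes that the generator is already heavy-tailed, although the method is applied to DDPM and DDIM. Its best threshold depends on unknown parameters. It also charges for the distance of each tail from Pareto, even when the two deviations cancel in $T_R$. We therefore ask:

> *How accurately can the radial correction be learned when the generator is not Pareto and no threshold is given?*

We keep the Detect, Model and Repair stages of CHO, but fit the map $T_R$ directly.

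- For a large class of Gaussian generators, the architecture alone makes the radial tail analytic (Theorem 1). The correction can then be learned down to tail probabilities smaller than any power of $1/n$, while the error of (1) diverges (Theorem 2).
- Under a condition weaker than (H), a data-driven power map satisfies a finite-sample bound at all tail radii simultaneously (Theorem 3). Its exponent is never worse than that of (2) at the best threshold, and can be much better.
- This second bound is optimal, including its extrapolation factor and its cost of adaptation (Theorem 5).

We also extend (2) to data-dependent thresholds (Proposition 6), a question raised by CHO.

## 2 Related Work

For *a single heavy tail*, optimal rates and lower bounds are due to Hall and Welsh (1984), Drees (2001) and Novak (2014). Adaptive thresholds are studied by Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Carpentier and Kim showed that adaptation costs an iterated logarithm for the tail index. Composing two such one-sample guarantees gives a rate limited by the less Pareto of the two tails, which Theorem 3 avoids. Our lower bounds use Novak's alternatives and the multiple-hypothesis strategy of Carpentier and Kim.

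In *two-sample comparison*, distribution-free bands for a quantile–quantile curve go back to Doksum and Sievers (1976) and Switzer (1976), as does checking whether a line fits inside such a band. We localize this idea to the tail and select the onset in the spirit of Lepski (1990).

For *light tails*, Jaini et al. (2020) show that Lipschitz flows cannot turn Gaussian noise into heavy-tailed output. De Valk (2016) extrapolates to probabilities $p=n^{-A}$ under a tail model, with consistency in the relative error of $\log(1/p)$. Radial repair requires the absolute error of $\log(1/p)$ to vanish. We obtain this by analytic continuation, whose stability is quantified by Demanet and Townsend (2019) and Trefethen (2020).

We derive the required analyticity from *tame geometry*, whose relevance to neural networks is reviewed by Bareilles et al. (2025). Our tool is the preparation theorem of Parusiński (1994) and Lion and Rolin (1997). Cluckers and Miller (2011) apply it to parametric integrals, and Kaiser and Ruppert (2017) study real asymptotics of Gaussian integrals over subanalytic sets. Complex extensions of subanalytic functions and cells appear in Kaiser (2016) and Binyamini and Novikov (2019). We are not aware of an earlier zero-free extension of Gaussian tail probabilities such as Theorem 1.

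## 3 Methodology

We observe two independent i.i.d. samples of size $n$. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the generated log radii and $Y_{(1)}\ge\dots\ge Y_{(n)}$ the reference log radii. Both survival functions are assumed positive. Write
$$\tau(x)=-\log S_Q(e^x),\qquad q(t)=\log S_P^{-1}(e^{-t}),\qquad \varphi=q\circ\tau,$$
so that $\log T_R(r)=\varphi(\log r)$. We build two estimates $\widehat\varphi$. Whenever a construction is undefined, we set $\widehat\varphi(x)=x$.

### 3.1 Gaussian generators: detect and model

**Detect: choose a fitting window.** Set
$$x_1=X_{(\lceil n^{3/4}\rceil)},\qquad x_2=X_{(\lceil n^{1/2}\rceil)},\qquad x(u)=x_1+u(x_2-x_1).$$
For $x<x_2$, let $k(x)$ be the number of generated log radii above $x$. The empirical map is $\widetilde\varphi(x)=Y_{(k(x))}$.

**Model: fit a holomorphic function.** For an integer $m\ge1$, let $\Sigma_m=\{u\in\mathbb C:\operatorname{Re}u>0,\ |\operatorname{Im}u|<1/m\}$. Let $\mathcal V_m$ consist of the holomorphic functions on $\Sigma_m$ that are real on $(0,\infty)$ and satisfy $|v(u)|\le me^{\operatorname{Re}u}$. Take the least $m$ for which some $\widehat v\in\mathcal V_m$ satisfies
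$$\Big|\widehat v(u)-\frac{\widetilde\varphi(x(u))}{\log n}\Big|\le n^{-1/m}\qquad(0<u<1).\tag{3}$$
The solutions form a compact convex set, and any measurable choice will do. The *analytic estimator* is $\widehat\varphi(x)=\widetilde\varphi(x)$ for $x<x_2$, and $\widehat\varphi(x(u))=\widehat v(u)\log n$ for $u\ge1$. It uses no information about the network.

### 3.2 Heavy-tailed generators: detect and model

Fix $\delta\in(0,1)$ and put $\ell=\log(6\log_2(n)/\delta)$. Let $\mathcal K$ be the set of powers of two in $[144\ell,n/2]$. For $k\in\mathcal K$, put $\sigma_k=\sqrt{\ell/k}$ and $j_k=\lceil5\sqrt{k\ell}\rceil$. A nondecreasing affine function $v$ is *accepted at $k$* if
$$Y_{(k+j_k)}-\sigma_k\le v(X_{(k)})\le Y_{(k-j_k)}+\sigma_k.\tag{4}$$

**Detect: select the onset.** Let $\widehat k$ be the largest element of $\mathcal K$ such that a single affine function is accepted at every $k\in\mathcal K$ with $k\le\widehat k$.

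**Model: fit a power map.** The *power estimator* $\widehat\varphi$ is any such function. Computing it takes $O(\log n)$ linear programs in two variables.

### 3.3 Repair: apply the fitted map

In both cases, set $\widehat T_R(r)=\exp\widehat\varphi(\log r)$ and move each generated extreme along its ray to this radius. The bulk can be left unchanged with the gate of CHO. As in their theorem, we study the map before gating.

## 4 Theoretical justification

We first describe the tail of a Gaussian generator, and then bound the errors of the two estimators. All proofs are in Appendix B.

### 4.1 Population level: the tail of a Gaussian generator

By *subanalytic* we mean globally subanalytic, that is, definable from polynomials and restrictions of analytic functions to compact boxes.

**(G)** $Q$ is the law of $G(Z)$, where $Z\sim\mathcal N(0,I_N)$ and $G:\mathbb R^N\to\mathbb R^d$ is continuous, subanalytic and unbounded.

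Subanalytic maps are closed under composition. They include affine maps, products, ReLU, and layer or group normalization. They also include SiLU, GELU, tanh and softmax applied to bounded inputs, such as affine functions of a normalized layer.

Thus (G) covers DDPM, DDIM and fixed-step explicit flow samplers with unbounded output, when the network is a ReLU network or consists of pre-normalized U-Net or transformer blocks. The vector $Z$ collects all the noise used by the sampler. Width, depth, weights and number of steps are arbitrary.

**Theorem 1 (Analytic tails).** *Under (G), there are $a,\kappa,\vartheta,x_0,C>0$ such that $\tau$ extends holomorphically to $\{\operatorname{Re}x>x_0,\ |\operatorname{Im}x|<\vartheta\}$ and satisfies $|\tau(x)|\le Ce^{\kappa\operatorname{Re}x}$ there. Moreover, $\tau(x)\sim ae^{\kappa x}$ as $x\to+\infty$ along the real axis.*

In particular $\log S_Q(r)\sim-ar^\kappa$, so no generator satisfies both (G) and (H). The theorem does not require $G$ to be differentiable.

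### 4.2 Statistical level: consistency for Gaussian generators

Write $b_D=\rho_D/\alpha_D$ when $D$ satisfies (H).

**Theorem 2 (Repair of Gaussian generators).** *Let $P$ satisfy (H) and $Q$ satisfy (G). There are positive constants $c,C,\nu,r_0,n_0$, depending on $P$ and $G$, such that the following hold for $n\ge n_0$.*

*(i) With probability at least $1-4n^{-2}$, the analytic estimator satisfies*
$$|\Delta(r)|\le C\,S_Q(r)^{b_P}+CA^2(\log n)\,n^{-c/A^{\nu}}\tag{5}$$
*simultaneously for all $A\ge1$ and all $r\ge r_0$ with $S_Q(r)\ge n^{-A}$.*

*Consequently, $\sup_{u_n\le r\le r_n}|\widehat T_R(r)/T_R(r)-1|\to0$ in probability whenever $u_n\to\infty$ and $S_Q(r_n)\ge\exp\{-(\log n)^{1+1/(2\nu)}\}$.*

*(ii) Every power map, including (1) at any threshold, satisfies*
$$\sup_{r:\ n^{-5}\le S_Q(r)\le n^{-1}}|\Delta(r)|\ge\frac{\log n}{5\alpha_P}.$$

On the range in (ii), any power map misplaces some radius by a polynomial factor. The analytic estimator has polynomially small relative error on the whole range.

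### 4.3 Statistical level: optimal rates for heavy-tailed generators

The next condition has parameters $b\in(0,\infty]$ and $K\ge1$. When $b=\infty$, its exponential terms are read as zero.

**(T)** $S_P$ and $S_Q$ are continuous and exceed $e^{-K}$ at $0$. There is an increasing affine function $v^*$ such that
$$|\varphi(x)-v^*(x)|\le Ke^{-b\tau(x)}\qquad\text{whenever }\tau(x)\ge K.\tag{T1}$$
Moreover, for $t'\ge t\ge K$,
$$(t'-t)/K-K\le q(t')-q(t)\le K(t'-t)+Ke^{-bt}.\tag{T2}$$

Condition (T1) says that $T_R$ is close to a power. Condition (T2) holds, for example, when the hazard rate of the reference log radius is eventually bounded away from $0$ and $\infty$. Neither tail has to be regularly varying. If both laws satisfy (H), then (T) holds with $b=\min(b_P,b_Q)$ by Lemma 8, and it may hold with a much larger $b$.

For real $n\ge1$, put $p_\star=n^{-1/(1+2b)}$ and define
$$\psi_b(p,n)=\begin{cases}p^b,&p\ge p_\star,\\ n^{-b/(1+2b)}\big(1+\log(p_\star/p)\big),&p<p_\star.\end{cases}$$
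Set $\psi_\infty(p,n)=n^{-1/2}(1+\log(1/p))$.

**Theorem 3 (Adaptive radial correction).** *Assume (T). There is $C=C(b,K)$ such that, if $n\ge C\ell$, then with probability at least $1-\delta$ the power estimator satisfies*
$$|\Delta(r)|\le C\,\psi_b\big(S_Q(r),\,n/\ell\big)\qquad\text{for all }r\text{ with }S_Q(r)\le e^{-K}.\tag{6}$$

For unequal sample sizes, we pass through the standard Pareto law $F_0$, with survival function $\min(1,1/r)$. Fit one power estimator from $Q$ to $F_0$ using $n_Q$ simulated Pareto variables. Fit another from $F_0$ to $P$ using $n_P$ of them, and compose the two. Let $\ell_D$ be the value of $\ell$ at $n=n_D$.

**Corollary 4 (Unequal sample sizes).** *Let $P$ and $Q$ satisfy (H). There is $C$ such that, if $n_D\ge C\ell_D$ for both laws, then with probability at least $1-2\delta$ the composed estimator satisfies*
$$|\Delta(r)|\le C\sum_{D\in\{P,Q\}}\psi_{b_D}\big(S_Q(r),\,n_D/\ell_D\big)\qquad\text{for all }r\ge C.$$

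For the lower bounds, let $\mathcal H(b,K)$ be the class of continuous laws on $[1,\infty)$ such that, for some $\alpha,c\in[1,2]$,
$$\big|S(r)/(cr^{-\alpha})-1\big|\le Kr^{-b\alpha}\qquad(r\ge1).$$
Pairs from this class satisfy (T) with exponent $b$ and a common constant. Other ranges of tail indices are obtained by raising the radii to fixed powers.

**Theorem 5 (Lower bounds).** *Fix finite $b,K>0$ and $0<b_-<b_+<\infty$. There is $c>0$ such that the following hold for every estimator.*

*(i) Let $Q=F_0$ and $r\ge e$. For some $P\in\mathcal H(b,K)$, we have $|\Delta(r)|\ge c\,\psi_b(S_Q(r),n_P)$ with probability at least $1/4$.*

*(ii) Let $P=F_0$ and $r\ge e\,n_Q^{1/(1+2b)}$. For some $Q\in\mathcal H(b,K)$, we have $|\Delta(r)|\ge c\,\psi_b(S_Q(r),n_Q)$ with probability at least $1/4$.*

*(iii) Let $Q=F_0$, let $n_P=n$ be large, and let $r\ge n$. For some $b'\in[b_-,b_+]$ and $P\in\mathcal H(b',K)$, we have $|\Delta(r)|\ge c\,\psi_{b'}(S_Q(r),n/\log\log n)$ with probability at least $1/4$.*

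For fixed $\delta$ we have $\ell\asymp\log\log n$. By (i), the bound (6) is minimax at every radius it covers, up to the presence of $\ell$. By (iii), $\ell$ cannot be removed beyond the sample range when $b$ is unknown.

We finally return to the estimator of CHO.

**Proposition 6 (Data-dependent thresholds).** *Let $P$ and $Q$ satisfy (H), and let $n_P,n_Q\to\infty$. Let $\widehat u$ depend on the data in any way, and put $\widehat m_D=n_DS_D(\widehat u)/\log\log n_D$. If $\widehat u,\widehat m_P,\widehat m_Q\to\infty$ in probability, then (1) satisfies (2) with $(u,m_D)$ replaced by $(\widehat u,\widehat m_D)$.*

Three remarks relate these results to (2).

1. *Gain in rate.* For equal sample sizes and up to logarithms, the best threshold in (2) gives $n^{-b_\star/(1+2b_\star)}$ with $b_\star=\rho_\star/\max(\alpha_P,\alpha_Q)$. Always $b_\star\le\min(b_P,b_Q)$, with strict inequality when $\alpha_Q>\alpha_P$ and $\rho_Q>\rho_P$. Cancellation between the tails gives a further gain, as Table 1 shows. In its second and third rows, $T_R$ is an exact power and $q'(t)\to\gamma_P$, so (T) holds with $b=\infty$.

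2. *Choice of estimator.* One can use the power estimator exactly when $x_2-x_1>\sqrt{\log n}$. Indeed, Lemma 7 gives $\tau(x_2)-\tau(x_1)=\frac14\log n+o_P(1)$. Hence $x_2-x_1$ is of order $\log n$ under (T), and is bounded under (G) by Theorem 1. The rule therefore selects the appropriate estimator with probability tending to one.

3. *The independence scan.* Proposition 6 covers the radial–angular scan of CHO without sample splitting, provided all its candidate thresholds satisfy the growth conditions. The tests themselves do not enforce these conditions. For an isotropic law, their null hypothesis is true at every threshold.

| Radial laws of $P$ and $Q$ | Bound (2), best threshold | Composed one-sample Hill bounds | This paper |
|---|---|---|---|
| Fréchet(2), Pareto(8) | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Fréchet(2), Fréchet(8) | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Log-gamma, common shape $\ne1$ | not covered | no polynomial rate | $n^{-1/2}$ |
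| (H) and (G) | not covered, error diverges | not covered, error diverges | $n^{-c}$, $c>0$ |

*Table 1. Guaranteed error on $\{n^{-5}\le S_Q(r)\le n^{-1}\}$, up to logarithmic factors.*

## 5 Discussion

**The guarantee for Gaussian generators is not uniform over networks.** A ReLU unit that is active with probability $n^{-2}$ is unlikely to affect $n$ draws, yet it can change $T_R$ arbitrarily at smaller probabilities. The constants in Theorem 2 must therefore depend on $G$. We do not claim that its exponents are optimal. Smooth activations with unbounded inputs are outside (G) in general.

**The results are theoretical.** We report no experiments and have not optimized the constants. The analytic estimator solves infinite-dimensional convex feasibility problems, which would have to be discretized in practice.

**Directions are not corrected.** As CHO point out, a radial map preserves any error in the law of the directions. Our bounds concern the radius only.

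## 6 Conclusion

The radial correction can be learned without assuming a Pareto generator or a known threshold. For subanalytic Gaussian generators, the architecture supplies enough regularity to extrapolate beyond every polynomial tail level. For heavy-tailed generators, the rate depends on the distance of the map from a power, and a data-driven estimator attains it optimally.

---

# Supplementary Materials

## A Notation

The generalized inverse is $S^{-1}(p)=\inf\{r\ge0:S(r)\le p\}$. We realize the radii as $S_D^{-1}(U_i^D)$ with independent uniform variables $U_i^D$, and write $U^D_{(k)}$ for the $k$-th smallest. A radius exceeds $r$ exactly when $U_i^D<S_D(r)$. Moreover,
$$Y_{(k)}=q\big(-\log U^P_{(k)}\big),\qquad \tau(X_{(k)})=-\log U^Q_{(k)},\tag{7}$$
where the second identity holds if $X_{(k)}$ is finite and $\tau$ is continuous there.

The constants $c,C>0$ may change from line to line.

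## B Theoretical analysis

### B.1 Background

Subanalytic functions are closed under algebraic operations, composition, and infima over subanalytic families. Indicators of subanalytic sets are subanalytic. We also use the following results.

**Preparation theorem** (Parusiński, 1994; Lion and Rolin, 1997; in the form of Cluckers and Miller, 2011, Theorem 2.4 and Remark 2.5). Let $\mathcal F$ be a finite set of subanalytic functions of $(x,y)\in\mathbb R^j\times\mathbb R$, with $j\ge0$. There is a finite subanalytic partition of $\mathbb R^{j+1}$ into graphs of functions of $x$ and cylinders $\{x\in B,\ y^-(x)<y<y^+(x)\}$, where each $y^\pm$ is finite or identically infinite, with the following property.

Each cylinder has a subanalytic center $\theta:B\to\mathbb R$, whose graph is disjoint from it, such that every $h\in\mathcal F$ has on the cylinder the form
$$h=a_0(x)|y-\theta(x)|^{\lambda_0}\,\Psi\big(a_1(x)|y-\theta(x)|^{\lambda_1},\dots,a_k(x)|y-\theta(x)|^{\lambda_k}\big).\tag{8}$$
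Here the $a_i$ are subanalytic and the $\lambda_i$ are rational. The argument of $\Psi$ stays in a compact set, near which $\Psi$ is analytic and nonzero. If the fibers of the cylinder are unbounded, then $\theta=0$.

The case $j=0$ shows that a subanalytic function of one variable is eventually zero or asymptotic to a nonzero multiple of a power.

**Two-constants theorem** (Ransford, 1995, §4.3). Let $F$ be holomorphic on a half-strip $\Sigma$, with $|F|\le1$ on $\Sigma$ and $|F|\le\varepsilon\le1$ on a compact segment $\Gamma\subset\Sigma$. Then $|F|\le\varepsilon^{\omega}$ on $\Sigma\setminus\Gamma$. Here $\omega$ is the harmonic measure of $\Gamma$, a positive harmonic function on $\Sigma\setminus\Gamma$.

**Weighted empirical process** (Jaeschke, 1979). If $\mathbb S$ is the empirical version of a continuous survival function $S$ based on $n$ observations, then
$$\sup_{y:\,S(y)>0}\frac{|\mathbb S(y)-S(y)|}{\sqrt{S(y)}}=O_P\Big(\sqrt{\log\log n/n}\Big).\tag{9}$$

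**Le Cam and Fano** (see Tsybakov, 2009, Chapter 2). If two sample laws are within $1/2$ in total variation, then under one of them any estimator errs by at least half the distance between the two targets, with probability at least $1/4$. For disjoint events $E_1,\dots,E_M$ and laws $\mathbb P_0,\dots,\mathbb P_M$,
$$\min_{j\ge1}\mathbb P_j(E_j)\le\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log M}.$$

### B.2 Technical lemmas

Lemmas 7 and 8 serve the statistical arguments. Lemmas 9 and 10 serve the proof of Theorem 1.

**Lemma 7 (Order statistics).** *If $\ell>0$ and $4\ell\le k\le n$, then $\mathbb P\big(|nU_{(k)}-k|>2\sqrt{k\ell}\big)\le2e^{-\ell}$.*

*Proof.* Put $s=2\sqrt{k\ell}\le k$. The event $nU_{(k)}>k+s$ is empty if $k+s\ge n$. Otherwise it forces a binomial variable of mean $k+s$ to be below $k$. By Chernoff's bound, its probability is at most $e^{-s^2/(2(k+s))}\le e^{-\ell}$.

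The event $nU_{(k)}<k-s$ forces a binomial variable of mean $k-s$ to be at least $k$. By Bernstein's inequality, its probability is at most $e^{-s^2/(2k)}\le e^{-\ell}$. ∎

**Lemma 8 (Hall tails).** *If $P$ satisfies (H), then*
$$q(t)=\gamma_P(t+\log c_P)+O(e^{-b_Pt})\qquad(t\to\infty).\tag{10}$$
*If $Q$ also satisfies (H), then (T) holds with $b=\min(b_P,b_Q)$ and $v^*(x)=\gamma_P\big(\alpha_Qx+\log(c_P/c_Q)\big)$. The constant $K$ depends only on the constants in (H).*

*Proof.* Let $t=-\log S_D(e^x)$. By (H), $t=\alpha_Dx-\log c_D+O(e^{-\rho_Dx})$. Hence $e^{-\rho_Dx}\asymp e^{-b_Dt}$, and
$$t=\alpha_Dx-\log c_D+O(e^{-b_Dt}).$$
For $D=P$, continuity allows us to take $x=q(t)$. This gives (10), and therefore (T2). For $D=Q$ we have $t=\tau(x)$, and substitution in (10) gives (T1). ∎

For $L\ge1$, let $\Omega_L=\{(r,s):s>L,\ r>s^L\}$. These sets decrease with $L$ and are convex in the coordinates $(\log r,\log s)$. For $\xi=(r,s)$, put $\xi_w=(re^{w_1},se^{w_2})$. For all sufficiently small real $w$, the map $\xi\mapsto\xi_w$ sends $\Omega_{L+1}$ into $\Omega_L$.

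Let $E$ be a parameter set. Call a real function $h$ on $\Omega_{L_0}\times E$ **stable** if there are $L\ge L_0+1$ and $\epsilon,C>0$ with the following property. For every $(\xi,\zeta)\in\Omega_L\times E$, the function $w\mapsto h(\xi_w,\zeta)$ extends holomorphically from real $w$ to $\{w\in\mathbb C^2:|w|<\epsilon\}$, and on this ball
$$|h(\xi_w,\zeta)-h(\xi,\zeta)|\le C|w|\,|h(\xi,\zeta)|.\tag{11}$$
The constants must not depend on $(\xi,\zeta)$.

**Lemma 9 (Operations on stable functions).** *The following are stable:*

*(a) the coordinates $r$ and $s$, functions of $\zeta$ alone, and products of stable functions;*

*(b) real powers of positive stable functions, and finite sums of nonnegative stable functions;*

*(c) $\Psi(h_1,\dots,h_k)$, if the $h_i$ are stable and $(h_1,\dots,h_k)$ stays in a compact set near which $\Psi$ is analytic and nonzero;*

*(d) $\int_Eh\,d\mu$, if $h\ge0$ is stable and measurable in $\zeta$, and the integral is finite for each $\xi$.*

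*Proof.* Inequality (11) says that $h(\xi_w,\zeta)=h(\xi,\zeta)(1+O(|w|))$ uniformly. This gives (a) and (b), after decreasing $\epsilon$.

For (c), $\Psi$ has a Lipschitz holomorphic extension to a complex neighborhood of the compact set, and $|\Psi|$ is bounded below on that set. Since the $h_i$ are bounded, (11) shows that they move by $O(|w|)$.

For (d), the extension is measurable in $\zeta$, because its Taylor coefficients are limits of real difference quotients. It is dominated by $(1+C\epsilon)h(\xi,\zeta)$. Its integral is therefore holomorphic, and integrating (11) gives the required bound. ∎

**Lemma 10 (Stable change of variables).** *Let $\mathcal F$ be a finite set of subanalytic functions on $\mathbb R^2\times\mathbb R^N$. There are $L$, a $\sigma$-finite space $(E,\mu)$, and maps $\Phi:\Omega_L\times E\to\mathbb R^N$ and $W:\Omega_L\times E\to[0,\infty)$, measurable in $\zeta$, such that:*

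*(i) for every $\xi\in\Omega_L$ and every Borel $F\ge0$,*
$$\int_{\mathbb R^N}F(z)\,dz=\int_EF(\Phi(\xi,\zeta))\,W(\xi,\zeta)\,\mu(d\zeta);$$

*(ii) $W$ and all the functions $h(\xi,\Phi(\xi,\zeta))$, $h\in\mathcal F$, are stable.*

*Proof.* We use induction on $N$.

*The case $N=0$.* Take $E$ to be a point and $W=1$. A subanalytic function of $s$ alone has the form (8) on a half-line, with center $0$. It is therefore stable by Lemma 9.

Now prepare $h(r,s)$ with respect to $r$. Since the partition is finite, one cylinder contains $\{s>s_1,\ r>y^-(s)\}$ for some $s_1$. The function $y^-$ is polynomially bounded, so this cylinder contains some $\Omega_L$. Its center is $0$, and its coefficients $a_i(s)$ are stable. By (8) and Lemma 9, $h$ is stable.

*The induction step.* Write $z=(z',y)$ and $x=(\xi,z')$, and prepare $\mathcal F$ with respect to $y$. The graphs contribute nothing to integrals in $y$. After splitting the bases, we may assume that $y-\theta(x)$ has a constant sign $\varsigma$ on each cylinder. The fiber over $x\in B$ is then parametrized by
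$$y=\theta(x)+\varsigma\big(y_0(x)+t\,y_1(x)\big),\qquad t\in\Lambda,$$
with subanalytic $y_0\ge0$ and $y_1>0$. For bounded fibers, $\Lambda=(0,1)$. For unbounded fibers, $\Lambda=(0,\infty)$ and $y_1=1$.

Apply the induction hypothesis to the functions $\mathbf 1_B,y_0,y_1,a_i$ arising from all cylinders and all $h\in\mathcal F$, extended by zero outside their bases. This gives $(E',\mu',\Phi',W')$.

After increasing $L$, each function $\xi\mapsto\mathbf 1_B(\xi,\Phi'(\xi,\zeta'))$ is continuous on $\Omega_L$ by (11), and hence constant. Thus the measurable set
$$E'_B=\{\zeta':(\xi,\Phi'(\xi,\zeta'))\in B\}$$
does not depend on $\xi$.

Let $E$ be the disjoint union, over the cylinders, of the sets $E'_B\times\Lambda$ with measure $\mu'\otimes dt$. On each piece, define
$$\Phi=\big(\Phi',\ \theta+\varsigma(y_0+ty_1)\big),\qquad W=W'y_1,$$
where functions of $x$ are evaluated at $(\xi,\Phi'(\xi,\zeta'))$. Fubini's theorem and the affine substitution in $y$ give (i).

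The weight $W$ is a product of stable functions. The quantity $|y-\theta|=y_0+ty_1$ is positive and is a sum of nonnegative stable functions, so it is stable. Formula (8) and Lemma 9(a)–(c) now give (ii). ∎

### B.3 Proof of Theorem 1

Put $f=\|G\|$ and
$$I(r)=\inf\{|z|^2/2:f(z)>r\},\qquad g(r,z)=|z|^2/2-I(r).$$
Both functions are subanalytic, and $g\ge0$ on $\{f>r\}$. Since $f$ is continuous and unbounded, $I(r)$ is finite and tends to infinity. Hence $I(r)\sim ar^\kappa$ for some $a,\kappa>0$. We have
$$S_Q(r)=(2\pi)^{-N/2}e^{-I(r)}J(r),\qquad J(r)=\int_{f>r}e^{-g}\,dz.\tag{12}$$
We show that $J$ has a holomorphic extension without zeros.

*Step 1: a comparison of integrals.* For $s>0$, let $V(r,s)$ be the volume of $\{z:f(z)>r,\ g(r,z)<s\}$. This set is open, nonempty and contained in a ball, so
$$0<V(r,s)\le C(I(r)+s)^{N/2}.$$
Apply Lemma 10 to $\mathcal F=\{\mathbf 1_{f>r},\ \mathbf 1_{g<s},\ g\}$. By Lemma 9(a) and (d), $V$ is stable. Hence $\log V$ has a bounded gradient in $(\log r,\log s)$ on some $\Omega_L$.

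Fix $s_0=L+1$. Integrating this gradient along coordinate segments gives, for large $r$,
$$V(r,s_0)\ge cr^{-C},\qquad V(r,s)\le s^CV(r,s_0)\quad\text{for }s_0\le s<r^{1/L}.$$
For $s\le s_0$, monotonicity gives $V(r,s)\le V(r,s_0)$. Therefore
$$\int_{f>r}e^{-g/2}dz=\frac12\int_0^\infty e^{-s/2}V(r,s)\,ds\le CV(r,s_0)+C\int_{r^{1/L}}^\infty e^{-s/2}(I(r)+s)^{N/2}ds.$$
The last term decays faster than every power of $r$, so it is eventually below $V(r,s_0)$. Since $J(r)\ge e^{-s_0}V(r,s_0)$, we obtain, for large $r$,
$$\int_{f>r}e^{-g/2}\,dz\le CJ(r).\tag{13}$$
The same estimates give $J(r)\asymp V(r,s_0)$, and hence $|\log J(r)|=O(\log r)$.

*Step 2: extension of $J$.* Fix a large $r$ and take $\xi=(r,s_0)$. For complex $w$, let $g_w$ and $M_w$ be the extensions to $(re^w,s_0)$ of the stable functions $g(r,\Phi)$ and $\mathbf 1_{f(\Phi)>r}W$. For small real $w$, Lemma 10(i) gives
$$J(re^w)=\int_Ee^{-g_w}M_w\,d\mu.\tag{14}$$
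Where $M_0=0$, (11) gives $M_w=0$. Elsewhere $g_0\ge0$, and (11) gives
$$|e^{-g_w}M_w-e^{-g_0}M_0|\le e^{-g_0}M_0\big(e^{C|w|(1+g_0)}-1\big)\le C'|w|\,e^{-g_0/2}M_0,$$
provided $|w|<\min(\epsilon,1/(4C))$.

The integral of $e^{-g_0/2}M_0$ is the left side of (13). By domination, the right side of (14) is holomorphic in $w$, and
$$|J(re^w)-J(r)|\le C''|w|\,J(r).$$
So there is $\vartheta>0$, independent of $r$, such that $|J(re^w)/J(r)-1|\le1/2$ for $|w|<\vartheta$. On this disc, $\log J(re^w)$ is holomorphic and equals $\log J(r)+O(1)$.

*Step 3: conclusion.* The function $I$ is stable, by the case $N=0$ of Lemma 10. Decrease $\vartheta$ if needed. By (12), $\tau$ extends holomorphically to the disc of radius $\vartheta$ around every large real $x$, and is bounded there by $Ce^{\kappa x}$.

Two such extensions agree on the intersection of their discs, which is convex and contains a real interval whenever it is nonempty. They therefore define one function on a half-strip. On the real axis, $\tau(x)=I(e^x)+O(x)\sim ae^{\kappa x}$. ∎

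### B.4 Proof of Theorem 2

Put $\varphi^*=\gamma_P(\tau+\log c_P)$. By (10), for $r_0$ large enough,
$$|\varphi(x)-\varphi^*(x)|\le Ce^{-b_P\tau(x)}\qquad(x\ge\log r_0).\tag{15}$$

**Part (i).** Apply Lemma 7 with $\ell=3\log n$ to both samples and all $k\ge\sqrt n$. For large $n$, with probability at least $1-4n^{-2}$,
$$\big|\log(nU^D_{(k)}/k)\big|\le Cn^{-1/4}\sqrt{\log n}\qquad(\sqrt n\le k\le n,\ D\in\{P,Q\}).$$
We work on this event. All estimates below are uniform on it.

*Step 1: the empirical map.* For $x<x_2$, we have $k(x)\ge\sqrt n$ and
$$U^Q_{(k(x))}<S_Q(e^x)\le U^Q_{(k(x)+1)},$$
where $U^Q_{(n+1)}=1$. Hence $|\log U^P_{(k(x))}+\tau(x)|\le n^{-1/5}$ for large $n$. By (7) and (10),
$$|\widetilde\varphi(x)-\varphi^*(x)|\le C\big(n^{-1/5}+e^{-b_P\tau(x)}\big)\qquad(\log r_0\le x<x_2).\tag{16}$$
Together with (15), this proves (5) for $\log r<x_2$, provided $c\le1/5$.

*Step 2: a fixed class is feasible.* By Theorem 1, $\tau$ is eventually continuous. So (7) gives $\tau(x_1)=\frac14\log n+o(1)$ and $\tau(x_2)=\frac12\log n+o(1)$. Since $\tau(x)\sim ae^{\kappa x}$,
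$$ae^{\kappa x_1}\sim\tfrac14\log n,\qquad \kappa(x_2-x_1)\to\log2\in(\tfrac12,1).\tag{17}$$

Let $v^\circ(u)=\varphi^*(x(u))/\log n$. By Theorem 1 and (17), for large $n$ this function is holomorphic on $\Sigma_m$ whenever $m\ge1/(\kappa\vartheta)$, and $|v^\circ(u)|\le Ce^{\operatorname{Re}u}$ there.

Fix $m$, independent of $n$, such that $v^\circ\in\mathcal V_m$ and $1/m<\min(1/5,b_P/4)$. By (16), $v^\circ$ satisfies (3) for large $n$. The selected index is therefore at most $m$. It follows that $\widehat v$ restricts to an element of $\mathcal V_m$, and that $|\widehat v-v^\circ|\le2n^{-1/m}$ on $(0,1)$.

*Step 3: extrapolation.* The function $F(u)=(\widehat v(u)-v^\circ(u))e^{-u}/(2m)$ is bounded by $1$ on $\Sigma_m$ and by $n^{-1/m}$ on $\Gamma=[\frac14,\frac12]$. The two-constants theorem gives $|F(u)|\le n^{-\omega(u)/m}$.

For real $u\ge1$, the open disc of radius $1/(2m)$ around $u$ lies in $\Sigma_m\setminus\Gamma$. Harnack's inequality gives $|\omega'(u)|\le4m\,\omega(u)$, and so $\omega(u)\ge\omega(1)e^{-4mu}$. Thus
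$$|\widehat\varphi(x(u))-\varphi^*(x(u))|\le2me^u(\log n)\,n^{-\omega(1)e^{-4mu}/m}\qquad(u\ge1).\tag{18}$$
By (17), $\tau(x(u))\ge\frac1{10}e^{u/2}\log n$ for large $n$. If $S_Q(e^{x(u)})\ge n^{-A}$, it follows that $e^u\le100A^2$. Inserting this in (18) and adding (15) proves (5), with $\nu=8m$.

For $A=(\log n)^{1/(2\nu)}$, the second term of (5) equals $C(\log n)^{1+1/\nu}e^{-c\sqrt{\log n}}$, which tends to zero. This gives the consistency statement.

**Part (ii).** Choose $x$ with $\tau(x)=\log n$, and let $h=(\log2)/\kappa$. Theorem 1 gives $\tau(x+h)\sim2\log n$ and $\tau(x+2h)\sim4\log n$. All three points lie in the stated range for large $n$. By (15),
$$\varphi(x)-2\varphi(x+h)+\varphi(x+2h)=(\gamma_P+o(1))\log n.$$
A power map is affine in logarithmic coordinates, so its second difference is zero. At one of the three points, its error is therefore at least $(\gamma_P/4-o(1))\log n$. ∎

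### B.5 Proof of Theorem 3 and Corollary 4

*Step 1: the band.* For $k\in\mathcal K$, we have $\sigma_k\le1/12$ and $j_k\le6\sqrt{k\ell}\le k/2$. Apply Lemma 7 to $U^Q_{(k)}$ and $U^P_{(k\pm j_k)}$ for all $k\in\mathcal K$. The total failure probability is at most $6|\mathcal K|e^{-\ell}\le\delta$. We work on the complementary event.

Since $j_k\ge5\sqrt{k\ell}>(2+2\sqrt{3/2})\sqrt{k\ell}$,
$$U^P_{(k-j_k)}\le U^Q_{(k)}\le U^P_{(k+j_k)}.$$
All three variables lie between $(1-9\sigma_k)k/n$ and $(1+9\sigma_k)k/n$. Their negative logarithms are therefore within $18\sigma_k\le3/2$ of $\log(n/k)$.

Put $B_k=Ke^{2b}(k/n)^b$, with $B_k=0$ if $b=\infty$. For $k\in\mathcal K$ with $k\le ne^{-K-2}$, (7) and (T) give
$$\begin{gathered}Y_{(k+j_k)}\le\varphi(X_{(k)})\le Y_{(k-j_k)},\qquad |\varphi(X_{(k)})-v^*(X_{(k)})|\le B_k,\\ Y_{(k-j_k)}-Y_{(k+j_k)}\le36K\sigma_k+B_k.\end{gathered}\tag{19}$$

*Step 2: the selected onset.* Suppose first that $b<\infty$, and put $p_\star=(\ell/n)^{1/(1+2b)}$. The ratio $B_k/\sigma_k$ increases with $k$. Let $k_*$ be the largest power of two with $B_{k_*}\le\sigma_{k_*}$. Then
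$$k_*\asymp np_\star,\qquad\sigma_{k_*}\asymp p_\star^b,\qquad k_*/\ell\asymp(n/\ell)^{2b/(1+2b)}.$$
Let $h$ be the least integer with $(h\log2-3)/K-3K\ge1$. If $n/\ell$ exceeds a constant depending on $(b,K)$, then $k_*\le ne^{-K-2}$, and both $k_*$ and $2^{-h}k_*$ belong to $\mathcal K$.

By (19), $v^*$ is accepted at every $k\in\mathcal K$ with $k\le k_*$. Hence $\widehat k\ge k_*$, and $\widehat\varphi$ is accepted at these values too. For each of them, the interval in (4) has length at most $(36K+3)\sigma_k$. Writing $x'=X_{(k_*)}$, $x''=X_{(2^{-h}k_*)}$ and $\mathcal E=\widehat\varphi-v^*$, we get
$$|\mathcal E(x')|+|\mathcal E(x'')|\le C\sigma_{k_*}.$$

*Step 3: extrapolation.* Since $\tau(x'')-\tau(x')\ge h\log2-3$, condition (T) gives $v^*(x'')-v^*(x')\ge1$. It also gives
$$|v^*(x)-v^*(x')|\le K|\tau(x)-\tau(x')|+3K\qquad\text{whenever }\tau(x)\ge K.$$
Both $\mathcal E$ and $v^*$ are affine, so
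$$\mathcal E(x)=\mathcal E(x')+\big(\mathcal E(x'')-\mathcal E(x')\big)\frac{v^*(x)-v^*(x')}{v^*(x'')-v^*(x')}.$$
Let $p=S_Q(r)\le e^{-K}$. Using $\tau(x')=\log(1/p_\star)+O(1)$ and (T1), we conclude that
$$|\Delta(r)|\le Kp^b+Cp_\star^b\big(1+|\log(p_\star/p)|\big).$$
For $p<p_\star$ this is (6). For $p\ge p_\star$, use $p_\star^b\log(p/p_\star)\le p^b/b$.

If $b=\infty$, let $k_*$ be the largest power of two not exceeding $ne^{-K-2}$. The same argument applies with $\sigma_{k_*}\asymp\sqrt{\ell/n}$ and $\tau(x')=O(1)$. ∎

*Proof of Corollary 4.* The law $F_0$ satisfies (H) with every second-order exponent. By Lemma 8, the two pairs satisfy (T) with exponents $b_Q$ and $b_P$. For large arguments, their logarithmic maps are $\tau$ and $q$.

Let $\widehat v_Q$ and $\widehat v_P$ be the fitted affine functions. With probability at least $1-2\delta$, Theorem 3 holds for both. Dividing the bound on $|\widehat v_P(t)-q(t)|$ by $t$ and letting $t\to\infty$ shows that the slope of $\widehat v_P$ is at most $C$. Hence, with $t=\tau(x)$,
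$$|\widehat v_P(\widehat v_Q(x))-q(t)|\le C|\widehat v_Q(x)-t|+|\widehat v_P(t)-q(t)|.$$
Apply (6) to each term, at the tail probability $e^{-t}=S_Q(e^x)$. ∎

### B.6 Proof of Theorem 5

We describe a radial law by the function $H(y)=-\log S(e^y)$ for $y\ge0$. The law $F_0$ has $H(y)=y$. Write $x=\log r$, and let $c_0\in(0,1/2]$ be a small constant.

*The alternatives.* For $s\ge0$, put $\eta=c_0e^{-bs}$, and let $F_{s,\eta}$ have $H(y)=y+\eta(y-s)_+$. Above $e^s$, its survival function is exactly $cr^{-\alpha}$, with $\alpha=1+\eta$ and $c=e^{\eta s}\le e^{c_0/b}$. For $y<s$, its relative deviation from this power law is
$$1-e^{-\eta(s-y)}\le\eta(s-y)\le(c_0/b)e^{-by}\le(c_0e^{c_0}/b)e^{-b\alpha y}.$$
So $F_{s,\eta}\in\mathcal H(b,K)$ for small $c_0$, uniformly for $b$ in compact subsets of $(0,\infty)$. Moreover,
$$\mathrm{KL}(F_{s,\eta}\|F_0)=e^{-s}\Big(\log(1+\eta)-\frac{\eta}{1+\eta}\Big)\le\frac{c_0^2}{2}e^{-(1+2b)s}.\tag{20}$$
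For $s=(\log n_D)/(1+2b)$, Pinsker's inequality shows that samples of size $n_D$ from the two laws are within $1/2$ in total variation.

**Part (i).** Take $s=(\log n_P)/(1+2b)$. Suppose first that $x\ge s+1$. The values of $\varphi(x)$ under $P=F_0$ and $P=F_{s,\eta}$ differ by
$$\frac{\eta(x-s)}{1+\eta}\ge\frac{c_0}{4}\,\psi_b(e^{-x},n_P),$$
and Le Cam's bound applies.

Now let $1\le x<s+1$, so that $\psi_b(e^{-x},n_P)\le2e^be^{-bx}$. Put $w=c_0e^{-bx}$ and take $0<\epsilon<w$. Define continuous nondecreasing functions $H_\pm$ as follows: they equal $y$ outside $(x-2w,x+2w)$, equal $x\pm\epsilon$ on $[x-w,x+w]$, and are affine on the two remaining intervals.

On the modified interval, $|H_\pm(y)-y|\le2w\le1$. Hence
$$|e^{y-H_\pm(y)}-1|\le4w\le4c_0e^be^{-by},$$
and both laws belong to $\mathcal H(b,K)$ for small $c_0$.

Under $H_+$ we have $\varphi(x)\le x-w$, and under $H_-$ we have $\varphi(x)\ge x+w$. As $\epsilon\to0$, the two densities converge in $L^1$ to the same limit. For small $\epsilon$, the sample laws are therefore within $1/2$ in total variation, and Le Cam's bound applies again.

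**Part (ii).** Take $s=(\log n_Q)/(1+2b)$, so that $x\ge s+1$. Since $P=F_0$, we have $\varphi=\tau$ on $(0,\infty)$. The values of $\varphi(x)$ under $Q=F_0$ and $Q=F_{s,\eta}$ differ by $\eta(x-s)$. Under either law, $\psi_b(S_Q(r),n_Q)\le3e^{-bs}(x-s)$. Le Cam's bound gives the claim.

**Part (iii).** Put $n'=n/\log\log n$ and $c_1=2b_-/(1+2b_-)$. Choose $b_1<\dots<b_M$ in $[b_-,b_+]$ so that the numbers $\eta_j=c_0(n')^{-b_j/(1+2b_j)}$ satisfy $\eta_{j+1}=c_1\eta_j/6$. This is possible with $M\ge c\log n$.

Let $s_j=(\log n')/(1+2b_j)$ and $P_j=F_{s_j,\eta_j}\in\mathcal H(b_j,K)$. Since $x\ge\log n$, we have $x-s_j\ge c_1x$. Under $P_j$, the target is $\varphi(x)=x-D_j$, where
$$D_j=\frac{\eta_j(x-s_j)}{1+\eta_j}\in\big[c_1\eta_jx/2,\ \eta_jx\big].$$
Thus $D_{j+1}\le D_j/3$, and the events $E_j=\{|x-\widehat\varphi(x)-D_j|<D_j/2\}$ are disjoint.

By (20), $n\,\mathrm{KL}(P_j\|F_0)\le\frac18\log\log n$. For large $n$, Fano's inequality gives an index $j$ with $\mathbb P_j(E_j)\le3/4$. Finally, $D_j/2\ge c\,\psi_{b_j}(e^{-x},n')$. ∎

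### B.7 Proof of Proposition 6

Let $\mathbb S_D$ be the empirical radial survival function. By the definition of the Hill estimator,
$$\widehat\pi_D=\mathbb S_D(\widehat u),\qquad\widehat\pi_D\widehat\gamma_D=\int_{\widehat u}^\infty\mathbb S_D(y)\,\frac{dy}{y}.$$
Under (H), as $u\to\infty$,
$$\int_u^\infty S_D(y)\frac{dy}{y}=S_D(u)\big(\gamma_D+O(u^{-\rho_D})\big),\qquad\int_u^\infty\sqrt{S_D(y)}\,\frac{dy}{y}=O\big(\sqrt{S_D(u)}\big).$$
Put $\varepsilon_D=\widehat m_D^{-1/2}+\widehat u^{-\rho_D}$, which tends to zero in probability. The bound (9) is uniform in $y$, so it applies however $\widehat u$ depends on the data. It gives
$$\widehat\gamma_D=\gamma_D+O_P(\varepsilon_D),\qquad\log\widehat\pi_D=\log c_D-\alpha_D\log\widehat u+O_P(\varepsilon_D).$$
Substitute these expansions in the logarithm of (1). The leading terms in $\log\widehat u$ cancel. With $v^*$ as in Lemma 8, we obtain, uniformly in $r\ge\widehat u$,
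$$|\log\widehat T_R(r)-v^*(\log r)|\le O_P(\varepsilon_P+\varepsilon_Q)\,(1+\log r).$$
Lemma 8 also gives
$$|v^*(\log r)-\log T_R(r)|=O\big(r^{-\alpha_Q\min(b_P,b_Q)}\big)=O(\widehat u^{-\rho_\star}),$$
because $\alpha_Q\min(b_P,b_Q)\ge\rho_\star$. Adding the two bounds proves the proposition. ∎
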